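# Horizon-Free Input Design Costs a Polynomial Factor in Maximum Identification Deviation on Short Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identification input is usually designed for a given horizon $t$, the number of Markov parameters to be estimated. We ask whether one amplitude-bounded input can serve all horizons $n\le t\le 2n$ when each record is only $r$ samples longer than necessary, $1\le r\le n$. We treat single-input single-output systems with bounded output noise and measure the Euclidean error. For finite impulse response systems with unknown initial state, we bound the minimax error over all estimators and deterministic feedback designs. It exceeds the known-horizon error by a factor between $c(n/r)^{1/10}$ and $c'(n/r)^{1.05}$. The loss is therefore bounded exactly when $r$ is at least proportional to $n$. We also treat the closed-form subspace estimator of Mao, He and Zhao, with past window equal to the plant order $m$. For every minimal plant, every bounded input and $n\ge 2m$, its maximum deviation on the first batch is, at some horizon, at least $c_m n^{1/10}$ times the ratio of the noise and input bounds. The lower bounds rest on a determinant inequality for the kernels of overlapping Hankel matrices.

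## I. Introduction

The accuracy of an identified model depends on the input that produced the data. This dependence is strongest on short records, where the Hankel data matrix is square or nearly square and there is little redundancy to absorb noise.

Mao, He and Zhao [1] work in this regime. They recover $t$ Markov parameters by inverting a square input–output Hankel matrix, with no assumption on the initial state. Their input is chosen to reduce the *maximum identification deviation*, the largest distance between two estimates that bounded noise can produce. In an average of $N$ batches, the deviation due to the newest batch is that batch's deviation divided by $N$. This gives the $O(1/N)$ bound of [1, Theorem 8].

### A. Motivation

The estimator of [1] is defined for any horizon $t$, but the design algorithm needs $t$ in advance. The constant in the $O(1/N)$ bound depends on $t$ and on a prescribed bound for the inverse data matrix.

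One would like to remove this dependence. The experiment could then be stopped at any time and return as many Markov parameters as its length permits. Without noise this is possible, because there are binary sequences whose square Hankel sections are all nonsingular. We show that noise creates a polynomial obstruction, and that a sublinear number of extra samples does not remove it.

### B. Contribution

- We prove that every bounded input loses a factor of order at least $(n/r)^{1/10}$ at some horizon in $[n,2n]$, where $r$ is the number of surplus equations. A version holds for shorter ranges of horizons (Theorem 1).
- For each $r$ we construct a three-level input that loses at most $O((n/r)^{1.05})$ (Theorem 2). For finite impulse response (FIR) systems with unknown initial state, the minimax loss is thus $(n/r)^{\Theta(1)}$ up to constants (Theorem 3).
- We transfer the lower bound to the estimator of [1] on any minimal single-input single-output plant, stable or not. For stable plants in periodic steady state with small output noise, an input that knows $t$ has deviation bounded independently of $t$ (Theorem 4).

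Section II reviews earlier work and Section III states the problems. Section IV proves the lower bound. Section V gives the construction and the consequences for identification. Longer proofs are in the Appendix.

## II. Related Work

*1) Short experiments.* Persistency of excitation [2] is a rank condition. Camlibel, van Waarde and Rapisarda [3] attain the shortest noise-free experiment online, given only upper bounds on the order and lag. Coulson et al. [4] replace rank by a smallest singular value at a given order. Shakouri et al. [5] study inputs that guarantee a prescribed accuracy over a set of systems.

*2) Worst-case input design.* For a known FIR length, an $\ell_1$ error within a constant factor of the noise level needs exponentially long records [6], [7]. The Euclidean criterion of [1] behaves differently: with a known horizon, a record of minimal length suffices. The obstruction studied here comes only from serving several horizons.

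*3) Hankel matrices.* Positive definite Hankel matrices are exponentially ill-conditioned [8]. Our matrices are indefinite or rectangular, and our criterion is not a condition number (Remark 1). The shift structure of Hankel kernels is classical [9]. Accumulating a fixed gain over dyadic scales is an idea from irregularities of distribution [10]. The construction combines flat Littlewood polynomials [11] with Rueppel's sequence [12], whose nonsingular sections and folding recursion are known [13].

We know of no published lower bound of the kind proved here. Table I compares the settings.

**Table I. Results on experiment length and accuracy**

| Work | Noise | Model size given to the design | Conclusion |
|---|---|---|---|
| [3] | none | upper bounds | shortest length is attainable |
| [6], [7] | bounded | yes | $\ell_1$ accuracy needs exponential length |
| [1] | bounded | yes | deviation $O(1/N)$, constant depends on $t$ |
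| This paper (FIR) | bounded | within a factor 2 | Euclidean loss $(n/r)^{\Theta(1)}$ |

## III. Preliminaries and Problem Formulation

### A. Basic Model and Problem Formulation

Consider the single-input single-output system

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+w(k),\tag{1}$$

with $|u(k)|\le u_M$ and $|w(k)|\le\delta$. Write $y^*=y-w$ and $G(t)=[CA^{t-1}B,\dots,CB]$. Our lower bounds remain true if bounded process noise is also allowed, since that noise may be zero.

**P1 (arbitrary estimators).** Let $A$ be the $t\times t$ upper shift and $C=[1,0,\dots,0]$. The vectors $B,x(0)\in\mathbb R^t$ are unknown and unrestricted. Identification needs $2t$ samples. The estimator knows $t$ and sees the first $2t+r$ samples.

A *horizon-free design* is a deterministic causal feedback rule that may depend on $n$ and $r$, but not on $t$. We seek

$$\mathcal E(n,r)=\inf_{\text{design, estimators}}\ \max_{n\le t\le 2n}\ \sup_{B,\,x(0),\,w}\|\hat G-G(t)\|.$$

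**P2 (the estimator of [1]).** Let (1) be minimal of order $m$, and take the past window $h$ of [1] equal to $m$. Put $s=2m+t$. Let $\mathcal L[y,u]$ be the $s\times s$ matrix whose column $j$, $0\le j<s$, is

$$[y(j),\dots,y(j+m-1),\ u(j),\dots,u(j+m+t-1)]^\top .$$

The batch estimate $\hat G_t(y)$ consists of the last $t$ entries of

$$[y(m+t),\dots,y(m+t+s-1)]\,\mathcal L[y,u]^{-1}.$$

For a given trajectory $(u,y^*)$, however generated, we seek bounds on

$$J_t=\sup_{\|w\|_\infty,\|w'\|_\infty\le\delta}\|\hat G_t(y^*+w)-\hat G_t(y^*+w')\|.$$

We set $J_t=\infty$ if some noise within the bound makes $\mathcal L$ singular.

### B. Notations and Assumptions

The norm $\|\cdot\|$ is Euclidean. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants unless stated otherwise. Vectors are indexed from $0$ and padded with zeros. Except in Theorems 3 and 4, we normalize $u_M=1$.

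Let $H_{a,b}=[u(i+j)]_{0\le i<a,\,0\le j<b}$ and $(\mathcal Hv)_i=\sum_j u(i+j)v_j$. The right shift $S$ is an isometry, and $(\mathcal HSv)_i=(\mathcal Hv)_{i+1}$. Both problems are governed by

$$K_{t,r}(u)=\sup\{\|v\|:\ v\in\mathbb R^t,\ \|H_{t+r,t}v\|_\infty\le1\}.$$

This quantity lies in $[1,\infty]$ and is nonincreasing in $r$.

**Remark 1.** If $\sigma$ is the smallest singular value of $H_{t+r,t}$, then $1/\sigma\le K_{t,r}\le\sqrt{t+r}/\sigma$. A lower bound on $K_{t,r}$ thus limits the excitation level $\sigma/\sqrt t$. The converse inference is not available: a bound such as $\sigma\le t^{0.4}$ gives no growth of $K_{t,r}$.

## IV. Lower Bound on the Maximum Identification Deviation

We first show that certain normalized kernel vectors of Hankel matrices must be long. We then show that a small deviation would make them short.

### A. Kernels of Overlapping Hankel Matrices

Define

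$$V(a,b)=\ker H_{a,b}\subset\mathbb R^b,\qquad \tau(a,b)=\det(H_{a,b}H_{a,b}^\top).$$

The space $V(a,b)$ grows as $a$ decreases or $b$ increases.

The *Gram determinant* of some linear functionals on a subspace means that of their Riesz representers in the subspace. Representers in a smaller subspace are orthogonal projections of those in a larger one.

Suppose $\tau(a,b)>0$. To compute a Gram determinant on $V(a,b)$, append the functionals as rows to $H_{a,b}$, take the Gram determinant of all rows, and divide by $\tau(a,b)$. This gives three formulas.

- **(G1)** The coordinates $v_{b'},\dots,v_{b-1}$ have Gram determinant $\tau(a,b')/\tau(a,b)$. Their common kernel is $V(a,b')$.
- **(G2)** The functional $(\mathcal Hv)_a$ has Gram determinant $\tau(a+1,b)/\tau(a,b)$.
- **(G3)** The functionals $v_0$ and $\sum_{j\ge1}u(j-1)v_j$ have Gram determinant $\tau(a+1,b-1)/\tau(a,b)$. Their common kernel is $SV(a+1,b-1)$.

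When the determinants involved are positive, (G1) and (G2) give

$$\nu(a,b):=\frac{\tau(a,b+1)}{\tau(a,b)}=\min\{\|v\|^2: v\in V(a,b+1),\ v_b=1\},\tag{2}$$

$$\rho(a,b):=\frac{\tau(a,b)}{\tau(a+1,b)}=\min\{\|v\|^2: v\in V(a,b),\ (\mathcal Hv)_a=1\}.\tag{3}$$

Fix an integer $g\ge1$ and write $f(a,j)=\log\tau(a,a+g+j)$. For an even integer $L=2\lambda>0$, define

$$\Lambda_1=\frac{f(a,L)+f(a+L,L)-f(a,2L)-f(a+L,0)}{L},$$

$$\Lambda_2=\frac{2f(a+\lambda,L)-2f(a,2L)+f(a,L)+f(a+L,L)-f(a+\lambda,0)-f(a+3\lambda,0)}{2L}.$$

**Lemma 1.** *Suppose $\tau(a',b')>0$ whenever $a'\ge a$ and $a'+g\le b'\le a+g+2L$. Then $\Lambda_1\ge0$ and*

$$2e^{-\Lambda_2}-1\le\sqrt{1-e^{-\Lambda_1}}+g/L.\tag{4}$$

*Proof.* See Appendix A. ∎

A small $\Lambda_1$ says that two neighboring kernels are nearly orthogonal. A small $\Lambda_2$ says that they nearly coincide. Inequality (4) prevents both from holding, and the next lemma applies it at every dyadic scale.

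Given $n$ and $D$, call $(a,b)$ *admissible* if $a\ge n$ and $a+g\le b\le n+D$. The *admissible values* of $\nu$ and $\rho$ are those quotients in (2) and (3) in which both pairs are admissible.

**Lemma 2.** *Suppose $\tau>0$ on admissible pairs. Suppose the admissible values of $\log\nu$ lie in an interval of length $\Omega\ge1$, and likewise for $\log\rho$. If $D\ge1280g\Omega$, then some admissible value satisfies*

$$\nu\gtrsim\big(D/(g\Omega)\big)^{0.201}.$$

*Proof.* See Appendix B. ∎

### B. Maximum Identification Deviation

**Lemma 3.** *Let $1\le r\le D\le n$, and let $Q=n/r$ exceed a sufficiently large absolute constant. Suppose $K_{t,r}\le K<\infty$ for $n\le t\le n+D$. Put $p=r\lceil\log Q\rceil$ and $g=2(p+r)$. Then $\tau>0$ on admissible pairs, and all admissible values satisfy*

$$1\le\nu\lesssim K^2\log Q,\qquad \frac1{2n}\le\rho\le\frac{eK^2}{r}.$$

*Proof.* See Appendix C. ∎

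**Theorem 1.** *For every real sequence with $|u(k)|\le1$ and all integers $1\le r\le D\le n$,*

$$\max_{n\le t\le n+D}K_{t,r}(u)\gtrsim\frac{(D/r)^{0.1005}}{\log(2n/r)}.$$

*In particular,*

$$\max_{n\le t\le2n}K_{t,r}(u)\gtrsim(n/r)^{1/10}.\tag{5}$$

*Proof.* Let $K\ge1$ be the first maximum and $Q=n/r$. The claim is immediate if $Q$ is bounded by an absolute constant or if $K>Q$.

Otherwise Lemma 3 supplies the positivity and range hypotheses of Lemma 2, with $g\lesssim r\log Q$ and $\Omega\lesssim\log Q$. If $D\ge1280g\Omega$, the two lemmas give

$$K^2\log Q\gtrsim\big(D/(g\Omega)\big)^{0.201}.$$

If $D<1280g\Omega$, this inequality holds because $K\ge1$. Hence $K\gtrsim(D/r)^{0.1005}(\log Q)^{-0.701}$. For $D=n$, the factor $Q^{0.0005}$ absorbs the logarithm. ∎

**Remark 2.** The theorem also bounds a variance. In P1, take an open-loop input and white output noise of unit variance. The least-squares estimate has covariance $(H_{t+r,t}^\top H_{t+r,t})^{-1}$. By (5) and Remark 1, its largest eigenvalue is $\gtrsim(n/r)^{1/5}/n$ at some horizon. For the tuned input of Theorem 2(i) it is $O(1/n)$.

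## V. Input Design for a Range of Horizons

### A. Input Construction

We use the following theorem [11, Theorem 1.1]. For every $M\ge3$ there are signs $\phi_0,\dots,\phi_{M-1}\in\{-1,1\}$ such that

$$\Big|\sum_{l<M}\phi_l\zeta^l\Big|\gtrsim\sqrt M\qquad\text{for all }|\zeta|=1.\tag{6}$$

For $M=1$ take $\phi_0=1$.

Rueppel's sequence is $\xi(k)=1$ if $k+1\in\{1,2,4,8,\dots\}$, and $\xi(k)=0$ otherwise. Let $\varphi=(1+\sqrt5)/2$ and $\gamma=\frac32\log_2\varphi<1.05$.

**Lemma 4.** *$K_{s,0}(\xi)\lesssim s^\gamma$ for all $s\ge1$.*

*Proof.* See Appendix D. ∎

**Theorem 2.**

*(i) For each $t\ge3$ there is a $\pm1$ input with $K_{t,0}\lesssim1$.*

*(ii) For each $r\ge0$ there is one input with values in $\{-1,0,1\}$ such that*

$$K_{t,r}\lesssim\Big(1+\frac t{r+1}\Big)^\gamma\qquad\text{for all }t\ge1.$$

*Proof.* (i) Repeat the signs in (6), with $M=t$, periodically. Then $H_{t,t}$ is a column permutation of a circulant matrix, and its singular values are $\gtrsim\sqrt t$. Apply Remark 1.

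(ii) Let $M=\lfloor r/2\rfloor$ if $r\ge6$, and $M=1$ otherwise. Replace each one in $\xi$ by a flat pulse:

$$u(Mk+M-1-l)=\phi_l\,\xi(k),\qquad 0\le l<M.$$

Let $\tilde\xi(Mk+M-1)=\xi(k)$, with zeros elsewhere. Then $u(k)=\sum_l\phi_l\tilde\xi(k+l)$. Hence $\mathcal H(u)v=\mathcal H(\tilde\xi)(\phi*v)$.

Let $v\in\mathbb R^t$ satisfy $\|H_{t+r,t}(u)v\|_\infty\le1$. Put $s=\lceil(t+M-1)/M\rceil$. Then $\phi*v\in\mathbb R^{Ms}$ and $Ms\le t+2M-2\le t+r$.

Up to row and column permutations, $H_{Ms,Ms}(\tilde\xi)$ is a direct sum of $M$ copies of $H_{s,s}(\xi)$. Therefore $\|\phi*v\|^2\le MK_{s,0}(\xi)^2$. By (6) and Parseval's identity, $\|\phi*v\|^2\gtrsim M\|v\|^2$. Lemma 4 and $s\le t/M+2$ finish the proof. ∎

### B. Performance Analysis

**Theorem 3.** *In P1, for $1\le r\le n$,*

$$\frac{\delta}{u_M}\Big(\frac nr\Big)^{1/10}\lesssim\ \mathcal E(n,r)\ \lesssim\frac{\delta}{u_M}\Big(\frac nr\Big)^{1.05}.$$

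*If the design is told $t\ge3$, the minimax error is of order $\delta/u_M$ for every $r\ge0$.*

*Proof.* The initial state can give $y(0),\dots,y(t-1)$ any values. The later outputs satisfy

$$y(t+i)=(H_{t+r,t}G(t)^\top)_i+w(t+i),\qquad 0\le i<t+r.$$

Fix a design, and let $u$ be the input it generates when every output is zero. For a horizon-free design, $u$ does not depend on $t$.

If $\|H_{t+r,t}(u)v\|_\infty\le\delta$, then both $G(t)=v^\top$ and $G(t)=-v^\top$ produce the zero record, with suitable initial states and noises. Every estimator errs by at least $\|v\|$ on one of them. Its worst-case error is thus at least $(\delta/u_M)K_{t,r}(u/u_M)$.

Conversely, for an open-loop input, any estimate consistent with the data errs by at most twice this quantity. Now apply Theorems 1 and 2, and $K_{t,r}\ge1$. ∎

**Theorem 4.** *Consider P2.*

*(i) For every minimal plant of order $m$, every trajectory with $|u|\le u_M$, every $\delta>0$ and every $n\ge2m$,*

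$$\max_{n\le t\le2n}J_t\ge c_m\frac{\delta}{u_M}\,n^{1/10},$$

*where $c_m>0$ depends only on $m$.*

*(ii) Suppose also that all eigenvalues of $A$ lie in the open unit disk. There are $c_1,c_2>0$, depending only on the plant, with the following property. For each $t$, some periodic $\pm u_M$ input gives $J_t\le c_1\delta/u_M$ in periodic steady state whenever $\delta\le c_2u_M$.*

*Proof.* See Appendix E. ∎

Part (i) concerns the exact estimator, without linearization in the noise. It does not contradict [1, Theorem 8], where $t$ is fixed. It shows that no single input makes the one-batch bound behind that theorem uniform in $t$.

## VI. Conclusion

For single-input FIR systems with unknown initial state, a horizon-free input matches tuned inputs up to a constant exactly when the record has a proportional surplus. With a smaller surplus, the loss is polynomial in $n/r$ for every estimator and deterministic feedback design. The square estimator of [1] inherits the lower bound on every minimal single-input single-output plant.

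The exponents $1/10$ and $1.05$ do not match, and the constants have not been optimized. The exact exponent, the multi-input case and the corresponding question for total variance remain open.

## Appendix

### A. Proof of Lemma 1

Write $V[a,j]=V(a,a+g+j)$, which has dimension $g+j$. For $0\le i\le\lambda$, put

$$X_i=V[a+i,L-2i],\qquad X_i'=V[a+L+i,L-2i],\qquad Z_i=V[a+i,2L-2i].$$

Both $X_i$ and $X_i'$ lie in $Z_i$. Let $\Sigma$ be the sum of the cosines of the principal angles between $X_0$ and $X_0'$. It is the nuclear norm of the product of their orthogonal projections.

*Upper bound on $\Sigma$.* The intersection $Y=X_0\cap X_0'=V[a+L,0]$ has dimension $g$. Let $\theta_1,\dots,\theta_L$ be the principal angles between $X_0\ominus Y$ and $X_0'\ominus Y$.

By (G1), the representers in $Z_0$ of the last $L$ coordinates span $Z_0\ominus X_0$ and have Gram determinant $e^{f(a,L)-f(a,2L)}$. Their projections onto $X_0'$ span $X_0'\ominus Y$ and have Gram determinant $e^{f(a+L,0)-f(a+L,L)}$.

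Since $X_0'\ominus Y\subset(X_0\ominus Y)\oplus(Z_0\ominus X_0)$, the projection from $Z_0\ominus X_0$ to $X_0'\ominus Y$ has singular values $\sin\theta_k$. Thus $\prod_k\sin^2\theta_k=e^{-L\Lambda_1}$, and $\Lambda_1\ge0$. The Cauchy–Schwarz and AM–GM inequalities give

$$\Sigma=g+\sum_k\cos\theta_k\le g+L\sqrt{1-e^{-\Lambda_1}}.\tag{7}$$

*Lower bound on $\Sigma$.* For $X\in\{X_i,X_i',Z_i\}$ with $i<\lambda$, let $F(X)$ be the plane spanned by the two representers in (G3). Let $\Gamma(X)>0$ be their Gram determinant.

By (G3), $X_i=F(X_i)\oplus SX_{i+1}$. Hence the planes $S^iF(X_i)$, $i<\lambda$, are mutually orthogonal subspaces of $X_0$. The same holds for $S^iF(X_i')$ in $X_0'$.

Put

$$q_i=\big(\Gamma(X_i)\Gamma(X_i')/\Gamma(Z_i)^2\big)^{1/4}.$$

Since $\Gamma(V[a,j])=e^{f(a+1,j-2)-f(a,j)}$, the product telescopes to $\prod_{i<\lambda}q_i=e^{-\lambda\Lambda_2}$.

Fix $i$. Orthogonal projection onto $X_i$ defines a bijection $P:F(Z_i)\to F(X_i)$, with $\det P^*P=\Gamma(X_i)/\Gamma(Z_i)$. Write its polar decomposition as $P=U|P|$. Define $P'=U'|P'|$ in the same way from $X_i'$.

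The projection of $Uz$ onto $F(Z_i)$ is $P^*Uz=|P|z$, and similarly for $U'$. For a unit vector $z\in F(Z_i)$, it follows that

$$\langle Uz,U'z\rangle=\tfrac12\|Uz+U'z\|^2-1\ge\tfrac12\big\|(|P|+|P'|)z\big\|^2-1.$$

Sum over an orthonormal basis $z_1,z_2$ of $F(Z_i)$:

$$\sum_{k=1}^2\langle Uz_k,U'z_k\rangle\ge\tfrac14\big(\operatorname{tr}|P|+\operatorname{tr}|P'|\big)^2-2\ge4q_i-2.$$

The last step is AM–GM for the four eigenvalues of $|P|$ and $|P'|$.

As $i$ and $k$ vary, the vectors $S^iUz_k$ form an orthonormal system in $X_0$, and the vectors $S^iU'z_k$ form one in $X_0'$. The sum of their paired inner products is at most $\Sigma$. Therefore

$$\Sigma\ge\sum_{i<\lambda}(4q_i-2)\ge L(2e^{-\Lambda_2}-1).$$

Together with (7), this proves (4). ∎

### B. Proof of Lemma 2

Let $W=\lfloor D/2\rfloor$. A bar denotes the average over $n\le a<n+W$. Consider the scales $L=64g\cdot2^k$, $k\ge0$, with $L\le D/(20\Omega)$. All pairs used below are admissible, because $W+5L\le D$.

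Put $\Theta(a,j)=f(a+W,j)-f(a,j)$. With $b=a+g+j$, a unit step in $j$ changes $f$ by $\log\nu(a,b)$. A unit step in $a$ changes it by $\log\nu(a,b)-\log\rho(a,b+1)$. Either step therefore changes $\Theta$ by at most $2\Omega$. For $0\le d,j\le2L$,

$$\overline{f(a+d,j)}-\overline{f(a,j)}=\frac1W\sum_{i<d}\Theta(n+i,j)=\frac{d\,\Theta(n,0)}W+O(L^2\Omega/D).\tag{8}$$

Let $\mathcal A(L)=\big(\overline{f(a,L)}-\overline{f(a,0)}\big)/L$. This is an average of admissible values of $\log\nu$, so $0\le\mathcal A(L)\le\log\max\nu$.

Insert (8) into the definitions of $\Lambda_1$ and $\Lambda_2$. The terms in $\Theta(n,0)$ cancel in both, leaving

$$\overline{\Lambda_i}=2\big(\mathcal A(L)-\mathcal A(2L)\big)+O(L\Omega/D),\qquad i=1,2.$$

The left side of (4) is convex in $\Lambda_2$, and the right side is concave in $\Lambda_1$. So (4) also holds for the averages. Since

$$2e^{-0.28}-1>0.511>\sqrt{1-e^{-0.28}}+\tfrac1{64},$$

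at least one $\overline{\Lambda_i}$ exceeds $0.28$. Hence

$$\mathcal A(L)-\mathcal A(2L)\ge0.14-O(L\Omega/D).$$

Sum over the scales. The errors form a geometric series with sum $O(1)$, so

$$\log\max\nu\ge\mathcal A(64g)\ge0.14\log_2\frac D{g\Omega}-O(1).$$

Finally, $0.14/\log2>0.201$. ∎

### C. Proof of Lemma 3

*Step 1: singular values.* Let $n\le t\le n+D$, and let $\sigma_1\le\sigma_2\le\cdots$ be the singular values of the injective matrix $H_{t+r,t}$.

The span of the first $j$ left singular vectors contains a vector $y$ with $\|y\|_\infty=1$ and $\|y\|\ge\sqrt j$. Indeed, an extreme point of its intersection with the unit cube has at least $j$ coordinates equal to $\pm1$. The preimage of $y$ has norm at least $\sqrt j/\sigma_j$. Thus

$$\sigma_j\ge\sqrt j/K.\tag{9}$$

Since $H_{t,t+r}=H_{t+r,t}^\top$, we also have $\tau(t,b)>0$ for all $b\ge t+r$.

*Step 2: bounds on $\rho$.* Formula (3) and Cauchy–Schwarz give $\rho(a,b)\ge1/b\ge1/(2n)$.

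For the upper bound, use eigenvalue interlacing and (9) with $t=a+r$:

$$\prod_{i<r}\rho(a+i,a+2r)^{-1}=\frac{\tau(a+r,a+2r)}{\tau(a,a+2r)}\ge\prod_{j\le r}\sigma_j^2\ge\Big(\frac r{eK^2}\Big)^r.$$

So $\rho(a+i,a+2r)\le eK^2/r$ for some $i<r$. If $v$ is the corresponding minimizer, then $S^iv$ is feasible in (3) for $(a,b)$, because $b\ge a+3r$.

*Step 3: one small value of $\nu$.* Fix $n+r\le a\le n+D$. For large $Q$ we have $3r\le p\le a$.

Let $H'$ consist of the last $p$ columns of $H_{a,a+r+p}$. The shortest vector in $V(a,a+r+p)$ whose last $p$ coordinates equal $z$ is

$$Tz=(-H_{a,a+r}^\dagger H'z,\ z).$$

Let $s_1\ge\dots\ge s_p$ be the singular values of $T$. By (G1),

$$\prod_{j=1}^p s_j^2=\frac{\tau(a,a+r+p)}{\tau(a,a+r)}=\prod_{b=a+r}^{a+r+p-1}\nu(a,b).\tag{10}$$

By (9), the $i$th largest singular value of $H_{a,a+r}^\dagger$ is at most $K/\sqrt i$. That of $H'$ is at most $\sqrt{ap/i}$, since $\|H'\|_F^2\le ap$. Weyl's inequality for products, with $i=\lceil j/2\rceil$, gives

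$$s_j^2\le1+4K^2ap/j^2\le5K^2ap/j^2.\tag{11}$$

For $j\ge3r$ we improve this. Put $d=j-2r\ge j/3$. The span of the first $j$ right singular vectors of $T$ contains a $d$-dimensional subspace $E$ on which the coordinates $a-r,\dots,a+r-1$ of $Tz$ vanish.

For $z\in E$ we have $Tz=(v,0,z)$, where $v\in\mathbb R^{a-r}$ and $H_{a,a-r}v=-H'z$. Since $K_{a-r,r}\le K$,

$$s_j^2\|z\|^2\le\|Tz\|^2\le\|z\|^2+K^2\|H'z\|_\infty^2.\tag{12}$$

We choose $z$ by a Gaussian argument of Gluskin [14]. Let $z$ be standard Gaussian in $E$. Each of the $a$ entries of $H'z$ has variance at most $p$. Its square exceeds $2p\log(4+4a/d)$ with probability at most $q=d/(4a+4d)$.

Šidák's inequality [15] states that a centered Gaussian vector lies in a symmetric coordinate box with probability at least the product of the marginal probabilities. So no entry exceeds the threshold with probability at least $(1-q)^a\ge e^{-d/2}$.

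The chi-square Chernoff bound gives $\Pr(\|z\|^2\le d/10)\le(e^{0.9}/10)^{d/2}<e^{-d/2}$. Hence some nonzero $z\in E$ satisfies

$$\|H'z\|_\infty^2\le20(p/d)\log(4+4a/d)\,\|z\|^2.$$

Since $a/d\le2Q$, (12) yields

$$s_j^2\lesssim K^2(p/j)\log Q\qquad(j\ge3r).\tag{13}$$

Use (11) for $j\le3r$ and (13) for the other indices. Since $p\ge r\log Q$,

$$\Big(\prod_js_j^2\Big)^{1/p}\lesssim K^2\log Q\,\Big(\frac{p^p}{p!}\cdot\frac{a^{3r}}{(3r)!}\Big)^{1/p}\lesssim K^2\log Q.$$

By (10), $\nu(a,b)\lesssim K^2\log Q$ for some $b\in[a+r,a+r+p)$.

*Step 4: all admissible values of $\nu$.* Given an admissible pair $(a',b')$, apply Step 3 with $a=b'-r-p\ge a'+r+p$. Let $v$ be the minimizer for the resulting $\nu(a,b)$, and put $i=b'-b\in[1,p]$.

Then $S^iv\in V(a-i,b'+1)\subset V(a',b'+1)$, and its coordinate $b'$ equals one. By (2), $1\le\nu(a',b')\le\nu(a,b)$. ∎

### D. Proof of Lemma 4

Write $H^{(s)}=H_{s,s}(\xi)$, so that $H^{(1)}=[1]$. For $s\ge2$, let $k=\lceil\log_2s\rceil$ and $s'=2^k-s$. Split the indices into

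$$I_0=[0,s'),\qquad I_1=[s',2^{k-1}),\qquad I_2=[2^{k-1},s).$$

In this proof, the subscripts $0,1,2$ denote these blocks.

The reflection $\Pi:i\mapsto2^k-1-i$ exchanges $I_1$ and $I_2$. A row $i\in I_2$ has its only nonzero entry in column $\Pi i$. Hence $H^{(s)}v=y$ is equivalent to

$$v_1=\Pi y_2,\qquad H^{(s')}v_0=y_0-H_{01}v_1,\qquad v_2=\Pi(y_1-H_{10}v_0-H_{11}v_1).\tag{14}$$

By induction, every $H^{(s)}$ is invertible. Define

$$\|y\|_{(s)}=\max\{\|y_0\|_\infty/\varphi,\ \|(y_1,y_2)\|_\infty\},\qquad |v|_{(s)}^2=\varphi\|v_0\|^2+\|(v_1,v_2)\|^2.$$

For $s=1$, both norms are the absolute value. Let $\kappa_s$ be the norm of $(H^{(s)})^{-1}$ from the first norm to the second. Then $K_{s,0}(\xi)\le\kappa_s$.

Let $\|y\|_{(s)}\le1$, so that $\|v_1\|_\infty\le1$. Split the solution of (14) as

$$v=(v_0,\,0,\,-\Pi H_{10}v_0)+(0,\,v_1,\,\Pi(y_1-H_{11}v_1)).$$

The matrix $H_{11}$ is supported on the antidiagonals $i+j=2^l-1$ with $l<k$. So $\|H_{11}v_1\|\le\sum_{l<k}2^{l/2}$, and the second summand has norm $O(2^{k/2})$. If $s'=0$, the first summand is absent.

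Otherwise let $k'=\lceil\log_2s'\rceil$, $d=k-k'\ge1$ and $I_0'=[0,2^{k'}-s')$. The ones in $H_{01}$ lie on the antidiagonals with $k'\le l<k$, and the one with $l=k'$ meets only rows in $I_0'$. So rows in $I_0'$ have at most $d$ ones, and the other rows have at most $d-1$. Each column $j$ has at most one, since $j\le2^l-1<2j$ determines $l$.

We have $\varphi+d-1\le\varphi^d$ and $\varphi+d\le\varphi^{d+1}$. The row counts therefore give $\|y_0-H_{01}v_1\|_{(s')}\le\varphi^d$, and so $|v_0|_{(s')}\le\varphi^d\kappa_{s'}$. The first summand has squared $|\cdot|_{(s)}$ norm at most

$$(\varphi+d)\|v_0|_{I_0'}\|^2+(\varphi+d-1)\|v_0|_{I_0\setminus I_0'}\|^2\le\varphi^d|v_0|_{(s')}^2.$$

Consequently,

$$\varphi^{-3k/2}\kappa_s\le\varphi^{-3k'/2}\kappa_{s'}+O\big((2/\varphi^3)^{k/2}\big).$$

The index $k$ strictly decreases along this recursion, and $\varphi^3>2$. Thus $\kappa_s\lesssim\varphi^{3k/2}\lesssim s^\gamma$. ∎

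### E. Proof of Theorem 4

Put $d=m+t$, and let $\mathcal O$ be the $m\times m$ observability matrix. Eliminating the state, as in [1, Appendix B], shows that $y^*(j+d)$ equals $\theta$ times column $j$ of $\mathcal L[y^*,u]$. Here $\theta=[R,R',G(t)]$, with $R=CA^d\mathcal O^{-1}$ and some $R'\in\mathbb R^{1\times m}$.

For $0\le j<s$, define

$$\epsilon_j(w)=w(j+d)-\sum_{i<m}R_iw(j+i).$$

Whenever $\mathcal L[y^*+w,u]$ is invertible, the fitted row $\hat\theta$ satisfies exactly

$$(\hat\theta-\theta)\,\mathcal L[y^*+w,u]=\epsilon(w)^\top.\tag{15}$$

*Part (i).* We claim that for $t\ge2m$, every $\epsilon\in\mathbb R^s$ equals $\epsilon(w)$ for some $w$ with $\|w\|_\infty\le\beta_m\|\epsilon\|_\infty$, where $\beta_m$ depends only on $m$.

The values $w(0),\dots,w(d-1)$ are free, and $\epsilon$ determines the rest recursively. For $j\le t$, the sum in $\epsilon_j$ involves only free values. For $j>t$, it may also involve $w(d),\dots,w(d+2m-2)$.

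If $\|R\|_1\le1$, set the free values to zero. Then $\|w\|_\infty\le2\|\epsilon\|_\infty$.

If $\|R\|_1>1$, choose $w(0),\dots,w(3m-3)$ so that

$$\sum_iR_iw(j+i)=-\epsilon_j,\qquad 0\le j\le2m-2.$$

This system has full row rank for every $R\ne0$. By compactness of $\{\|R\|_1=1\}$, it has a solution bounded by $\beta_m'\|\epsilon\|_\infty/\|R\|_1$, where $\beta'_m$ depends only on $m$. Set the other free values to zero. Then $w(d)=\dots=w(d+2m-2)=0$, and all remaining values are bounded by $(1+\beta_m')\|\epsilon\|_\infty$. This proves the claim.

Assume $J_t<\infty$, and let $\tilde u(k)=u(k+m)/u_M$. For $v\in\mathbb R^t$, put $\epsilon=u_MH_{t+2m,t}(\tilde u)v$. Then $\epsilon^\top=[0,0,v^\top]\mathcal L[y,u]$ for every $y$.

If $\|\epsilon\|_\infty\le\delta/\beta_m$, the claim and (15) give noises $\pm w$ bounded by $\delta$, with estimates $G(t)\pm v^\top$. Hence

$$J_t\ge\frac{2\delta}{\beta_mu_M}K_{t,2m}(\tilde u).$$

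Apply (5) with $r=2m$.

*Part (ii).* Here constants may depend on the plant, but not on $t$. Let $u/u_M$ repeat the signs in (6) with period $s$. Write the transfer function as $\eta/\chi$, with coprime polynomials and $\deg\eta<\deg\chi=m$.

Identify a row vector with a pair of polynomials $(\alpha,\beta)$, where $\deg\alpha<m$ and $\deg\beta<m+t$. Put $\psi=\alpha\eta+\beta\chi$, which has degree less than $s$. In periodic steady state, the discrete Parseval identity and (6) give

$$\|(\alpha,\beta)\mathcal L[y^*,u]\|\gtrsim u_M\sqrt s\,\|\psi\|,$$

where polynomial norms are Euclidean norms of coefficients.

The remainders of $\zeta^k$ modulo $\chi$ decay geometrically, and $\eta$ is invertible modulo $\chi$. So $\|\alpha\|\lesssim\|\psi\|$. Since $\chi$ has no zero on the unit circle, also $\|\beta\|\lesssim\|\psi\|$. The smallest singular value of $\mathcal L[y^*,u]$ is therefore $\gtrsim u_M\sqrt s$.

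Noise changes $\mathcal L$ by at most $\delta\sqrt{ms}$ in norm, so this bound persists when $\delta/u_M$ is small. Stability bounds $R$ uniformly in $t$, and hence $\|\epsilon(w)\|\lesssim\delta\sqrt s$. Equation (15) now gives $\|\hat\theta-\theta\|\lesssim\delta/u_M$. ∎
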